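# A Classification of the Dimension-Free Covariance Rules Realizable by Rank-Deficient Gaussian Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble filter is meant to turn independent forecast anomalies with an unknown covariance $P$ into independent analysis anomalies with a prescribed covariance $f(P)$. We determine for which $f$ this is possible when the anomalies are centered Gaussian, the ensemble is much smaller than the state, and $f$ is dimension-free, meaning that it commutes with rotations and direct sums of the state components. The algorithm is arbitrary and may report failure with any probability below one. Suppose that it keeps a fixed fraction of the members and that its worst-case total variation error stays bounded away from one as the dimension grows. We prove that $f$ is then one Kalman analysis and forecast step applied to $k$ independent copies of the forecast, and that the fraction is at most $1/k$. Conversely, each such rule with nonsingular observation error is realized exactly, and the expected fraction tends to $1/k$ on priors whose whitened spectra have uniformly summable tails. Thus only Riccati maps keep more than half of the members, the realizable spectral rules are the rational operator monotone functions, and the cost of localization is the rank of the taper. In a fixed dimension, principal-component truncation has no exact realization on any open set of covariances, at any ensemble size. The update of the ensemble mean is not treated.

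## 1. Introduction

### 1.1 Independent Ensembles and Covariance Regularization

Each variant of the ensemble Kalman filter has a population version, in which the forecast covariance $P$ is replaced by some function $f(P)$. Inflation, localization, relaxation and spectral truncation are different choices of $f$. The algorithm never sees $P$. It sees $N$ samples, with $N$ far below the state dimension.

Spence, Butler and Dawson [1] propose a filter, QPCA-EnDCF, that corrects only $\kappa$ principal components of the whitened forecast–observation mismatch. They assess calibration by asking whether the truth behaves like one more member. Their theory assumes independent members at the start of each window, and they point out that cycling destroys this independence.

This suggests a question about the rule itself. Given $f$, is there any procedure that converts independent samples of $\mathcal N(0,P)$ into independent samples of $\mathcal N(0,f(P))$, and how many members must it spend? We answer this question for all dimension-free rules in the rank-deficient regime.

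### 1.2 Finite-Ensemble Theory and a Simulation Perspective

Finite-ensemble theory has concentrated on the error of a given algorithm relative to its population limit. Such bounds are known with resampling [2], uniformly in time for linear perfect models [3], and for transport filters [4]. Jorgensen and Marzouk [5] characterize the ensemble Kalman update among affine conditioning maps at the mean-field level. We are not aware of an earlier classification covering all algorithms at finite ensemble size.

Our question is a Gaussian analogue of the Bernoulli factory problem of Keane and O'Brien [6]. Sample amplification [7] and Wishart thinning [8] also transform samples with an unknown covariance, but they do not change that covariance.

The maps that appear in the answer are familiar elsewhere. They are shorted operators [9], and formulas of this type represent operator monotone functions of one variable [10] and of several noncommuting variables [11, 12]. Gaussian operations in quantum optics act on covariances by similar formulas [13]. Those results start from monotonicity or from a Gaussian operation. We assume no regularity of $f$ and no structure of the algorithm.

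The conditioning argument below is related to finite de Finetti theorems for orthogonally invariant laws [14]. Lemma A.2 uses Choi's rank test [15] and the standard compression to a minimal realization.

### 1.3 Main Contributions

Theorem 3.1 is the classification. A dimension-free rule can be realized at a bounded ratio of input to output members exactly when it is a Kalman step on finitely many copies of the forecast. The least ratio is an integer, the least number of copies. At that ratio the error can be made arbitrarily small on compact sets of priors, with failure allowed. At any smaller ratio the worst-case total variation error tends to one.

Theorem 3.2 shows that, for rules with nonsingular observation error, this ratio is approached without relying on rare events when the spectrum is summable. The construction is exact. It treats a sample principal subspace by regression and the remaining mismatch by rejection.

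Theorem 3.3 gives necessary conditions for exactness in a single dimension, with no symmetry assumption. It implies that exact updates obey the same classification even if they are required to work only for priors of arbitrarily small trace. It also excludes the rank-$\kappa$ rule of [1].

### 1.4 Outline

Section 2 defines rules and updates, and Section 3 states the theorems. Section 4 applies them to truncation and localization, and Section 5 concludes. The appendices contain the proofs of the theorems.

## 2. Ensemble Update Framework

### 2.1 Covariance Rules

Fix integers $p,p'\ge1$. The state has $m$ components at each of $p$ sites, so it lies in $\mathbb R^p\otimes\mathbb R^m$. Sites carry the structure known to the filter, such as grid points or the distinction between observed and unobserved variables. Components carry no such structure, and $m$ may be large.

Let $\mathcal P_m$ be the set of positive definite matrices on this space. A matrix acting on some tensor factors is identified with its tensor product with the identity on the others. Direct sums are taken over components, so $P\oplus P'\in\mathcal P_{m+m'}$.

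**Definition 2.1 (Rule).** A *dimension-free covariance rule*, or *rule*, assigns to every $m\ge1$ and $P\in\mathcal P_m$ a positive semidefinite matrix $f(P)$ on $\mathbb R^{p'}\otimes\mathbb R^m$, with
$$
f(OPO^\top)=Of(P)O^\top\quad(O\in \mathrm O(m)),\qquad f(P\oplus P')=f(P)\oplus f(P').
$$

We call $OPO^\top$ a *rotation* of $P$. Covariance formulas built from $P$ and fixed site matrices by sums, products, inverses, functional calculus and tapering between sites are rules. For $p=1$, one may take $P$ to be the whitened mismatch covariance of [1].

### 2.2 Finite-Ensemble Updates

**Definition 2.2 (Update).** An *$(N,M)$-update* is a measurable randomized procedure that receives $N$ vectors and either returns $M$ vectors or reports failure. We require that it succeed with positive probability on a set of inputs of positive Lebesgue measure.

Give it independent $\mathcal N(0,P)$ inputs. Its *error at $P$* is the total variation distance between the law of the output, conditional on success, and $\mathcal N(0,f(P))^{\otimes M}$. It is *exact* at $P$ if this error is zero.

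The output need not lie in the span of the input, and there is no limit on computation. Permitting failure makes the impossibility results stronger.

### 2.3 Kalman Rules

**Definition 2.3 (Kalman rule).** Write $P^{(k)}=I_k\otimes P$ for the covariance of $k$ independent copies of the forecast. A *Kalman rule with $k$ copies* has the form
$$
f(P)=A\Big[P^{(k)}-P^{(k)}H^\top\big(HP^{(k)}H^\top+R\big)^{-1}HP^{(k)}\Big]A^\top+Q. \tag{1}
$$
Here $A\in\mathbb R^{p'\times kp}$, $H\in\mathbb R^{q\times kp}$, $R\succeq0$ and $Q\succeq0$ are fixed, and $HH^\top+R\succ0$. The *order* of $f$ is the least possible $k$. The rule is *regular* if it has a representation with $R\succ0$.

Rules of order at most one are the Riccati maps of the Kalman filter. They include multiplicative and additive inflation. Lemma A.2 shows that the order of a Kalman rule equals
$$
k(f):=\sup\big\{\operatorname{rank}\big(f(P)-f(P')\big):\ m\ge1,\ P,P'\in\mathcal P_m,\ \operatorname{rank}(P-P')=1\big\}. \tag{2}
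$$
It also shows that a regular rule has a representation with $k(f)$ copies and $R\succ0$.

## 3. Realizable Rules and Their Cost

### 3.1 The Classification

**Theorem 3.1 (Classification).** Let $f$ be a rule and let $K\ge1$ be real. The following are equivalent.

(a) $f$ is a Kalman rule of order at most $K$.

(b) For all $N\ge\lfloor K\rfloor M$, every $m$, every compact $\mathcal K\subset\mathcal P_m$ and every $\varepsilon>0$, some $(N,M)$-update has error at most $\varepsilon$ on $\mathcal K$.

(c) For every $m$ and $P\in\mathcal P_m$ there is a $\delta>0$ with the following property. For infinitely many $\ell$ there is an $(N_\ell,M_\ell)$-update with error at most $1-\delta$ at every rotation of the $\ell$-fold direct sum $P^{\oplus\ell}$, and
$$
N_\ell\le KM_\ell,\qquad N_\ell/\ell\to0.
$$

If $f$ is regular, the update in (b) can be chosen exact on all of $\mathcal P_m$.

The main implication is (c)$\Rightarrow$(a). In (c), the update may know the prior up to rotation, and the ensemble size may grow at any rate slower than the dimension.

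**Remark 3.1.** The proof uses the error bound only through the second moments of the output, averaged over the $\ell$ summands. The obstruction is therefore already visible in the spread of the members and in their mutual correlations.

**Remark 3.2.** The priors $P^{\oplus\ell}$ have effective dimension much larger than $N$. On them, even the updates in (b) typically succeed only with small probability. The next two subsections treat priors of small effective dimension.

### 3.2 An Exact Update

Let $f$ be regular of order $k\ge1$, written as in (1) with $R\succ0$. Put $G=R^{-1/2}H$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the whitened covariance $\Sigma=GP^{(k)}G^\top$. Stack the inputs in groups of $k$ to obtain $N'=\lfloor N/k\rfloor$ independent $\mathcal N(0,P^{(k)})$ vectors. Choose $j\ge1$, set $\kappa=2j+1$, and assume $N'>2\kappa$.

*Stage 1: Selecting a subspace.* Let $\Pi$ be the orthogonal projector onto the span of the images under $G$ of the first $\kappa$ vectors. Collect the other $N'-\kappa$ vectors as the columns of $U$.

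*Stage 2: Regression in the retained subspace.* Draw a matrix $\mathcal E$ of independent standard normal entries and form $Y=\Pi(GU+\mathcal E)$. As a measurable function of $Y$, choose a matrix $W$ with $N'-2\kappa$ orthonormal columns in $\ker Y$.

*Stage 3: Rejection in the complement.* Keep each column $u$ of $UW$ independently with probability $\exp(-\tfrac12|(I-\Pi)Gu|^2)$. For each survivor, return $Au$ plus an independent $\mathcal N(0,Q)$ vector.

**Theorem 3.2 (Exact realization).** For every $m$ and $P\in\mathcal P_m$, the returned members are independent $\mathcal N(0,f(P))$ vectors conditional on their number $\widehat M$. Moreover,
$$
\mathbb E\widehat M\ \ge\ \big(\lfloor N/k\rfloor-4j-2\big)\exp\Big(-\sum_{i>j}\lambda_i\Big).
$$

Take $j=\lfloor\sqrt N\rfloor$. Then $\mathbb E\widehat M/N\to1/k$ uniformly over any family of priors whose tails $\sum_{i>j}\lambda_i$ tend to zero uniformly. Their dimensions may be arbitrarily large compared with $N$.

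### 3.3 Exactness in a Fixed Dimension

Let $Df(P)^*$ denote the adjoint of the derivative for the trace inner product.

**Theorem 3.3 (Local obstructions).** Let $f$ be any map from a nonempty open set of positive definite matrices to positive semidefinite matrices. Suppose that an $(N,M)$-update is exact for $f$ on that set. Then:

1. $f$ has a real-analytic extension to all positive definite matrices, and the same update is exact for the extension.
2. The extension is monotone: $P\preceq P'$ implies $f(P)\preceq f(P')$.
3. $\operatorname{rank}Df(P)^*B\le N$ whenever $B\succeq0$ and $\operatorname{rank}B\le M$.

**Corollary 3.1 (Priors of small trace).** Fix $N$, $M$ and $\eta>0$, and let $f$ be a rule. Suppose that for every $m$ some $(N,M)$-update is exact on $\{P\in\mathcal P_m:\operatorname{tr}P<\eta\}$. Then $f$ agrees on these sets with a Kalman rule of order at most $\max(1,N/M)$.

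*Proof.* The identities of Definition 2.1 hold on open sets, so they persist for the analytic extensions given by Theorem 3.3. The extensions form a rule satisfying (c). ∎

## 4. Consequences for Truncation and Localization

### 4.1 Spectral Rules

For $p=p'=1$, diagonalization shows that a rule is the functional calculus of a scalar function $f:(0,\infty)\to[0,\infty)$.

**Corollary 4.1 (Spectral rules).** Such a rule is a Kalman rule of order $k$ if and only if
$$
f(\lambda)=a_0+\sum_{i=1}^k\frac{a_i\lambda}{1+t_i\lambda}, \tag{3}
$$
with $a_0\ge0$, $a_1,\dots,a_k>0$ and distinct $t_i\ge0$. All these rules are regular.

*Proof.* By the proof of Lemma A.1(iii), we may take $H=(I-C)^{1/2}$ and $R=C$ with $0\preceq C\preceq I$, without changing the number of copies. Rotate the copies so that $C=\operatorname{diag}(c_i)$. The bracket in (1) is then diagonal. Its entries are $\lambda/(1+t_i\lambda)$ with $t_i=(1-c_i)/c_i$, or zero if $c_i=0$. Hence $f$ has the form (3), with no more terms than copies.

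Conversely, (3) is obtained from $A=(\sqrt{a_1},\dots,\sqrt{a_k})$, $H=\operatorname{diag}(\sqrt{t_i})$, $R=I$ and $Q=a_0$. The number $k$ in (3) is determined by $f$, since it is the degree of this rational function. ∎

By Löwner's theorem [10], the functions (3) are exactly the nonnegative rational operator monotone functions on $(0,\infty)$. Degrees multiply under composition. Thus $w$ cycles of a spectral rule of order $k$ cost $k^w$ input members per output member in the sense of Theorem 3.1, even if nothing is required at the intermediate cycles.

The table lists some population rules for the whitened observed variables, with the least $K$ for which (c) holds.

| Rule | $f(\lambda)$ | Least $K$ |
|---|---|---|
| Kalman analysis with inflation, $a>0$ | $a_0+a\lambda/(1+t\lambda)$ | $1$ |
| Blend of forecast and analysis covariances, $0<\alpha<1$ | $\alpha\lambda+(1-\alpha)\lambda/(1+\lambda)$ | $2$ |
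| Truncation at a threshold $\tau>0$ | $\lambda\mathbf 1_{\lambda\le\tau}$ | none |
| Clipping to the observation variance | $\min(\lambda,1)$ | none |
| Relaxation to prior perturbations [16], $0<\alpha<1$ | $\lambda\big(\alpha+(1-\alpha)(1+\lambda)^{-1/2}\big)^2$ | none |
| Half-gain anomaly update [17] | $\lambda(2+\lambda)^2/\big(4(1+\lambda)^2\big)$ | none |
| Error variance of the gain $\lambda/(\lambda+\tau)$, $0<\tau\ne1$ | $\lambda(\lambda+\tau^2)/(\lambda+\tau)^2$ | none |

Each excluded function is either not rational or has a double pole.

### 4.2 Rank-$\kappa$ Truncation

A cut at a fixed rank does not respect direct sums, so we use Theorem 3.3. Let the whitened observation operator $G$ have full row rank $d$, put $\Sigma=GPG^\top$, and let $1\le\kappa<d$. Where $\lambda_\kappa>\lambda_{\kappa+1}$, the population anomaly update of [1] has covariance
$$
f_\kappa(P)=P-PG^\top\Sigma^{-1}\Pi_\kappa GP,
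$$
where $\Pi_\kappa$ is the leading spectral projector of $\Sigma$.

**Corollary 4.2 (Principal-component truncation).** For no $N$ and $M$ is an $(N,M)$-update exact for $f_\kappa$ on a nonempty open set.

*Proof.* The kernel of $Gf_\kappa(P)G^\top=\Sigma(I-\Pi_\kappa)$ is the leading $\kappa$-dimensional eigenspace of $\Sigma$. Let $v_1$ and $v_d$ be unit eigenvectors for $\lambda_1$ and $\lambda_d$, and put $v=v_1+v_d$. Choose $X\succeq0$ with $GXG^\top=vv^\top$.

By monotonicity, the kernel can only shrink along $P+tX$ for small $t>0$. Its dimension is fixed, so it is constant, and it is therefore invariant under $\Sigma+tvv^\top$. But $(\Sigma+tvv^\top)v_1$ has a nonzero component along $v_d$. ∎

### 4.3 Localization

Let $\rho\succeq0$ be a $p\times p$ taper with positive diagonal. The matrix $\rho\circ P$ is obtained by multiplying the $(a,b)$ site block of $P$ by $\rho_{ab}$.

**Corollary 4.3 (Cost of localization).** The rule $P\mapsto\rho\circ P$ is a regular Kalman rule of order $\operatorname{rank}\rho$. So is this rule followed by a Kalman analysis with $R\succ0$.

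*Proof.* Write $\rho=\sum_{a=1}^k r_ar_a^\top$ with $k=\operatorname{rank}\rho$. Then $\rho\circ P=AP^{(k)}A^\top$ for $A=(\operatorname{diag}r_1,\dots,\operatorname{diag}r_k)$. A subsequent analysis with operator $H_0$ is (1) with $H=H_0A$.

For the lower bound, take $m=1$ and $P-P'=\mathbf 1\mathbf 1^\top$ in (2). The response is $\rho$. The analysis map $S\mapsto(S^{-1}+H_0^\top R^{-1}H_0)^{-1}$ preserves the rank of differences. ∎

A positive definite taper on $p$ sites therefore costs $p$ forecast members for each independent analysis member.

## 5. Conclusions

Among dimension-free rules, rank-deficient Gaussian ensembles can realize only those assembled from independent copies, linear maps, added noise and Gaussian conditioning. The cost is an integer, and every realizable rule other than a Riccati map loses at least half of the members.

The results do not cover the ensemble mean or non-Gaussian forecasts. They also do not exclude approximate realizations of other rules when $N$ is large compared with the effective dimension of the prior. Finding the best error of such approximations, particularly for $N$ proportional to the dimension, remains open here.

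## Appendix A. Normal Form and Order of a Kalman Rule

Let $\mathcal H$ be a real Hilbert space. A *datum* on $\mathcal H$ is a bounded operator
$$
\begin{pmatrix}C&B\\B^\top&D\end{pmatrix}\succeq0\quad\text{on }(\mathcal H\otimes\mathbb R^p)\oplus\mathbb R^{p'},\qquad C\preceq I.
$$
For $P\in\mathcal P_m$, put
$$
\Delta=I_{\mathcal H}\otimes(P^{-1}-I),\qquad g(P)=(I+C\Delta)^{-1}B,\qquad F(P)=D-B^\top\Delta\,g(P). \tag{4}
$$

**Lemma A.1 (Normal form).**

(i) The inverse in (4) exists, and its norm is bounded in terms of $P$ alone.

(ii) $F(P)-F(P')=g(P)^\top(\Delta'-\Delta)\,g(P')$.

(iii) For $\mathcal H=\mathbb R^k$, the maps $F$ are exactly the Kalman rules with $k$ copies. Data with $C\succ0$ correspond to representations with $R\succ0$.

(iv) For a Kalman rule $F$ and $c\ge1$, $P\preceq cP'$ implies $F(P)\preceq cF(P')$.

*Proof.* (i) We have
$$
I+C^{1/2}\Delta C^{1/2}=I-C+C^{1/2}P^{-1}C^{1/2}\succeq\min(1,\|P\|^{-1})\,I,
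$$
and $(I+C\Delta)^{-1}=I-C^{1/2}(I+C^{1/2}\Delta C^{1/2})^{-1}C^{1/2}\Delta$.

(ii) Since $\Delta(I+C\Delta)^{-1}=(I+\Delta C)^{-1}\Delta$, the difference equals
$$
g(P)^\top\big[(I+\Delta C)\Delta'-\Delta(I+C\Delta')\big]g(P').
$$
The middle factor is $\Delta'-\Delta$.

(iii) Given (1), define a datum by
$$
C=I-H^\top(HH^\top+R)^{-1}H,\qquad B=CA^\top,\qquad D=ACA^\top+Q.
$$
If $R\succ0$, then $C^{-1}=I+H^\top R^{-1}H$, and the bracket in (1) equals $(\Delta+C^{-1})^{-1}$. This can be written as $C-C\Delta(I+C\Delta)^{-1}C$, an expression that remains valid for singular $R$ by continuity. Hence $f=F$.

Conversely, every datum arises in this way from
$$
H=(I-C)^{1/2},\qquad R=C,\qquad A=B^\top C^\dagger,\qquad Q=D-B^\top C^\dagger B.
$$
Indeed, positivity of the datum gives $CC^\dagger B=B$ and $Q\succeq0$.

(iv) The bracket in (1) is the least element, over gains $J$, of $(I-JH)P^{(k)}(I-JH)^\top+JRJ^\top$. Each of these expressions has the asserted property, as does the constant $Q$. ∎

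**Lemma A.2 (Order).** Let $F$ come from a datum on $\mathcal H$, and define $k(F)$ by (2). Then $k(F)\le\dim\mathcal H$. If $k(F)<\infty$, then $F$ is a Kalman rule of order $k(F)$, represented by a compression of the given datum. Compression preserves the condition $C\succ0$.

*Proof.* If $P-P'$ has rank one, so does $P^{-1}-P'^{-1}$. Lemma A.1(ii) then gives $k(F)\le\dim\mathcal H$.

Now let $k(F)$ be finite. Let $\mathcal S(P)\subset\mathcal H$ be the smallest subspace such that the range of $g(P)$ lies in $\mathcal S(P)\otimes\mathbb R^p\otimes\mathbb R^m$. It has a finite orthonormal basis $h_1,\dots,h_s$, and
$$
g(P)=\sum_{a=1}^s h_a\otimes g_a
$$
with $pm\times p'm$ matrices $g_a$. These are linearly independent by minimality.

Take $\ell=pm$ and $P_0=P\otimes I_\ell$, so that $g(P_0)=g(P)\otimes I_\ell$. Let $\omega=\sum_{i=1}^\ell e_i\otimes e_i$, and define $P_t$ by $P_t^{-1}=P_0^{-1}+t\omega\omega^\top$. Lemma A.1(ii) gives
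$$
\lim_{t\downarrow0}\frac{F(P_0)-F(P_t)}{t}=\sum_{a=1}^s v_av_a^\top,\qquad v_a=(g_a^\top\otimes I_\ell)\,\omega.
$$
The vector $v_a$ lists the entries of $g_a$, so the limit has rank $s$. Each difference quotient has rank at most $k(F)$. Hence $\dim\mathcal S(P)\le k(F)$.

Since $g$ respects direct sums, $\mathcal S(P\oplus P')=\mathcal S(P)+\mathcal S(P')$. The span $\mathcal S$ of all the spaces $\mathcal S(P)$ therefore has dimension at most $k(F)$.

Let $\Pi$ be the orthogonal projector onto $\mathcal S$. It commutes with $\Delta$ and fixes $g(P)$. Applying it to $g+C\Delta g=B$ gives
$$
g+\Pi C\Pi\,\Delta g=\Pi B,\qquad B^\top\Delta g=(\Pi B)^\top\Delta g.
$$
The compressed datum $(\Pi C\Pi,\Pi B,D)$ on $\mathcal S$ thus defines the same $F$. Lemma A.1(iii) and the first paragraph complete the proof. ∎

## Appendix B. Concentration and Proof of the Classification

In B.1 and B.2 we assume (c) and suppress the subscript $\ell$. By discarding outputs, we may suppose that $M\le N\le KM$.

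### B.1 Conditioning on the Gram Matrix

Once the inner products among its inputs and outputs are fixed, a rotation-invariant algorithm has no freedom left. The next lemma shows that the remaining randomness has, approximately, the second moments of a Gaussian conditioning.

**Lemma B.1 (Gaussian approximation).** Fix $P\in\mathcal P_m$ with $m\ge2$. For all large $\ell$ in the sequence given by (c), there are an integer $r$, matrices $L_X\in\mathbb R^{Np\times r}$ and $L_Y\in\mathbb R^{Mp'\times r}$, and a symmetric $\Lambda\in\mathbb R^{r\times r}$ such that
$$
\Omega:=L_X^\top(I_N\otimes P^{-1})L_X+\Lambda\succ0,\qquad
\big\|L_Y\Omega^{-1}L_Y^\top-I_M\otimes f(P)\big\|_F^2=o(M).
$$

*Proof.* **Step 1: Symmetrization.** Draw a Haar matrix $O\in\mathrm O(m\ell)$, apply the update to the rotated input $OX$, and rotate the output by $O^\top$. At $P^{\oplus\ell}$, the new output law given success is a mixture of laws within $1-\delta$ of the target. Its error is therefore at most $1-\delta$. The transition kernel $\mathsf K$ of the new update is equivariant, so the measure $dX\,\mathsf K(X,dY)$ is rotation invariant. From now on, all probabilities are conditional on success.

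**Step 2: Conditioning.** Put $e=Np+Mp'$, so that $e=O(M)$ and $e=o(\ell)$. Arrange the input and output as an $e\times m\ell$ matrix $Z$, on which rotations act from the right.

Condition on $\Gamma=ZZ^\top/\ell$. Let $r=\operatorname{rank}\Gamma$ and factor $\Gamma=LL^\top$, where $L$ is $e\times r$ with row blocks $L_X$ and $L_Y$. Then $Z=\sqrt\ell\,LU$ with $UU^\top=I_r$.

Split $U$ into $\ell$ blocks of $m$ columns, one for each summand of $P^{\oplus\ell}$. Regard them as vectors $u_i\in\mathbb R^r\otimes\mathbb R^m$, and set
$$
S=\sum_{i=1}^\ell u_iu_i^\top,\qquad \Omega_0=L_X^\top(I_N\otimes P^{-1})L_X.
$$
Relative to the invariant measure of Step 1, the law of $Z$ has density proportional to $\exp(-\frac\ell2\operatorname{tr}\Omega_0S)$. Rotations act transitively on matrices with a given Gram matrix. Given $\Gamma$, the matrix $U$ therefore has the uniform law reweighted by this factor. For the disintegration, one may first multiply the invariant measure by $\exp(-\|X\|_F^2/2)$, which depends only on $\Gamma$ and makes the measure finite.

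**Step 3: The conditional density of $S$.** Let $\operatorname{tr}_m$ denote the partial trace over $\mathbb R^m$, and put
$$
\mathcal D=\{S\succ0:\operatorname{tr}_mS=I_r\},\qquad \ell'=\ell-rm-1.
$$
For large $\ell$ we have $\ell'\ge\max(2,\ell/2)$.

A uniform $U$ can be written as $(\Xi\Xi^\top)^{-1/2}\Xi$, where $\Xi$ is an $r\times m\ell$ standard Gaussian matrix. The matrix $S_\Xi$, formed from $\Xi$ as $S$ is from $U$, has a Wishart density proportional to $\det(S_\Xi)^{\ell'/2}\exp(-\frac12\operatorname{tr}S_\Xi)$. Also, $\operatorname{tr}_mS_\Xi=\Xi\Xi^\top$.

On the affine slice $\operatorname{tr}_mS_\Xi=T$ the exponential factor is constant. Congruence by $T^{-1/2}$ maps this slice linearly onto $\mathcal D$ and multiplies determinants by a constant. So for uniform $U$, the density of $S$ on $\mathcal D$ is proportional to $\det(S)^{\ell'/2}$. By Step 2, the density of $S$ given $\Gamma$ is proportional to $\exp(-V)$, where
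$$
V(S)=\frac\ell2\operatorname{tr}\Omega_0S-\frac{\ell'}2\log\det S.
$$

**Step 4: Concentration.** A positive semidefinite matrix with $m$ diagonal blocks is at most $m$ times its block diagonal part. On $\mathcal D$ those blocks sum to $I_r$, so $S\preceq mI$. Consequently
$$
D^2V(S)[E,E]=\frac{\ell'}2\operatorname{tr}(S^{-1}ES^{-1}E)\ge\frac{\ell}{4m^2}\|E\|_F^2.
$$
This bound does not depend on $\Omega_0$, and hence not on the algorithm.

The function $V$ tends to infinity at the boundary of the bounded convex set $\mathcal D$, so it has a unique minimizer $S_*\in\mathcal D$. The density vanishes on the boundary, and integration by parts gives
$$
\mathbb E\big[\langle\nabla V(S),S-S_*\rangle\mid\Gamma\big]=\dim\mathcal D\le(em)^2.
$$
By strong convexity,
$$
\mathbb E\|S-S_*\|_F^2\le4m^4e^2/\ell=o(M). \tag{5}
$$

At $S_*$ the gradient of $V$ is orthogonal to $\ker\operatorname{tr}_m$. It therefore equals $-\frac\ell2\Lambda\otimes I_m$ for some symmetric $\Lambda$. Thus
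$$
\Omega=\Omega_0+\Lambda=\frac{\ell'}{\ell}S_*^{-1}\succ0,\qquad
\|\Omega^{-1}-S_*\|_F^2=O(e^3/\ell^2)=o(M). \tag{6}
$$

**Step 5: Comparison with the target.** The part of the output in the $i$th summand is $y_i=\sqrt\ell\,L_Yu_i$. Hence
$$
\widehat S:=\frac1\ell\sum_{i=1}^\ell y_iy_i^\top=L_YSL_Y^\top.
$$
Under the target law, the $y_i$ are independent $\mathcal N(0,I_M\otimes f(P))$ vectors of dimension $Mp'm=o(\ell)$. A Gaussian sample covariance converges in operator norm, in probability, when the covariance is bounded and the dimension is negligible relative to the sample size [18, Corollary 2]. So for some $\eta_\ell\to0$, the event
$$
\|\widehat S-I_M\otimes f(P)\|\le\eta_\ell \tag{7}
$$
has target probability tending to one. Its actual probability is then at least $\delta/2$ for large $\ell$.

By (5) and Markov's inequality, some outcome satisfies both (7) and $\|S-S_*\|_F^2\le16m^4e^2/(\delta\ell)$. Fix such an outcome. For it,
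$$
\|L_Y\|^2=\|\operatorname{tr}_m\widehat S\|\le m(\|f(P)\|+\eta_\ell).
$$
Together with (6), this gives
$$
\|L_Y\Omega^{-1}L_Y^\top-I_M\otimes f(P)\|_F\le\|L_Y\|^2\,\|\Omega^{-1}-S\|_F+\eta_\ell\sqrt{Mp'm}=o(\sqrt M).\qquad∎
$$

### B.2 Approximation by Kalman Rules

The matrix $\Lambda$ depends on $P$ and may be indefinite. Direct sums remove both difficulties.

**Lemma B.2 (Simultaneous approximation).** Let $P_1,\dots,P_s$ be positive definite covariances with any numbers of components, and let $\varepsilon>0$. There are $N\le KM$ and a Kalman rule $F$, with $N$ copies and $Mp'$ output sites, such that
$$
\sum_{i=1}^s\|F(P_i)-I_M\otimes f(P_i)\|_F^2\le\varepsilon M.
$$

*Proof.* Take $0<\tau<\min_i\|P_i\|^{-1}$ and apply Lemma B.1 to
$$
P_1\oplus\cdots\oplus P_s\oplus\tau^{-1}I_p.
$$
The matrices $L_X$, $L_Y$ and $\Lambda$ act trivially on components, so $\Omega$ splits along this direct sum. Its last block is $\Lambda_\tau:=\Lambda+\tau L_X^\top L_X$, which is therefore positive definite. Define
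$$
F(P)=L_Y\big(L_X^\top(I_N\otimes P^{-1})L_X+\Lambda_\tau\big)^{-1}L_Y^\top.
$$

Let $L$ be the matrix with row blocks $L_X$ and $L_Y$. The matrix $L(L_X^\top L_X+\Lambda_\tau)^{-1}L^\top$ is a datum on $\mathbb R^N$, and the Woodbury identity shows that (4) reproduces $F$. So $F$ is a Kalman rule with $N$ copies.

The $i$th block of $L_Y\Omega^{-1}L_Y^\top$ is $T_i=F\big((P_i^{-1}-\tau I)^{-1}\big)$. By Lemma A.1(iv),
$$
0\preceq T_i-F(P_i)\preceq\tau\|P_i\|\,T_i.
$$
Lemma B.1 gives $\|T_i-I_M\otimes f(P_i)\|_F=o(\sqrt M)$. Therefore
$$
\|F(P_i)-I_M\otimes f(P_i)\|_F\le\big(\tau\|P_i\|\,\|f(P_i)\|_F+o(1)\big)\sqrt M.
$$
Choose $\tau$ small and then $\ell$ large. ∎

### B.3 Proof of Theorem 3.1

**(c)$\Rightarrow$(a).** We first show that $k(f)\le K$. Let $P-P'$ have rank one. Suppose that $f(P)-f(P')$ has rank $b>K$, and let $\sigma$ be its smallest nonzero singular value.

Apply Lemma B.2 to $P$ and $P'$. By Lemma A.2, $F(P)-F(P')$ has rank at most $N\le KM$. The matrix $I_M\otimes(f(P)-f(P'))$ has $bM$ singular values of size at least $\sigma$. By the Eckart–Young theorem, the squared Frobenius distance between these two matrices is at least $(b-K)M\sigma^2$. It is also at most $2\varepsilon M$, a contradiction for small $\varepsilon$.

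We next show that $f$ comes from a datum. Let $\alpha=(\mathcal F,\varepsilon)$ range over pairs consisting of a finite set $\mathcal F$ of covariances containing $I_p$ and a number $\varepsilon\in(0,1]$. Direct these pairs by enlarging $\mathcal F$ and decreasing $\varepsilon$.

By averaging, one of the $M$ diagonal blocks of the rule in Lemma B.2 is a Kalman rule $F_\alpha$, with $p'$ output sites, that satisfies
$$
\sum_{P\in\mathcal F}\|F_\alpha(P)-f(P)\|_F^2\le\varepsilon.
$$
Thus $F_\alpha\to f$ pointwise. The data $(C_\alpha,B_\alpha,D_\alpha)$, on spaces $\mathbb R^{N_\alpha}$, are uniformly bounded, because
$$
\|C_\alpha\|\le1,\qquad D_\alpha=F_\alpha(I_p),\qquad\|B_\alpha\|^2\le\|D_\alpha\|.
$$

Fix an ultrafilter containing the tails of the directed set. Let $\mathcal H$ be the Hilbert space ultraproduct of the spaces $\mathbb R^{N_\alpha}$. It consists of bounded families of vectors, with the limiting inner product, modulo null families. Uniformly bounded families of matrices act on it, and this action preserves sums, products, adjoints and positivity.

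The data therefore define a datum on $\mathcal H$. By Lemma A.1(i), the inverses in (4) are uniformly bounded for each $P$, so they also pass to the limit. The limiting datum represents $f$. Lemma A.2 now shows that $f$ is a Kalman rule of order $k(f)\le K$.

**(a)$\Rightarrow$(b).** Let $k\le\lfloor K\rfloor$ be the order of $f$. First suppose that $f$ is regular, and use a representation with $k$ copies and $R\succ0$. Stack $kM$ inputs into vectors $u_1,\dots,u_M$, and accept with probability
$$
\exp\Big(-\frac12\sum_{i=1}^M|R^{-1/2}Hu_i|^2\Big).
$$
Given acceptance, the $u_i$ are independent centered Gaussians whose covariance is the bracket in (1). Returning $Au_i$ plus independent $\mathcal N(0,Q)$ noise is exact at every $P$.

In general, replace $C$ in a minimal datum by $(1-t)C+tI$, where $0<t<1$. This gives regular rules $f_t$ that converge to $f$ uniformly on $\mathcal K$ as $t\to0$. Comparing $P$ with $I$ in Lemma A.1(iv) shows that $f_t(P)$ and $f(P)$ both have range $(\operatorname{range}D)\otimes\mathbb R^m$. The Gaussian laws have a common support, so they converge in total variation, uniformly on $\mathcal K$.

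**(b)$\Rightarrow$(c).** The rotations of $P^{\oplus\ell}$ form a compact set. Take $M_\ell=1$, $N_\ell=\lfloor K\rfloor$ and $\varepsilon=\delta=1/2$. ∎

## Appendix C. Exact Updates

### C.1 Proof of Theorem 3.2

Condition on $\Pi$. The pairs $(u,y)$ of corresponding columns of $U$ and $Y$ are independent and jointly Gaussian. Hence $U=JY+U_0$ for a fixed matrix $J$, where $U_0$ is independent of $Y$ and has independent columns with covariance
$$
P_1=\big((P^{(k)})^{-1}+G^\top\Pi G\big)^{-1}\preceq P^{(k)}.
$$
Since $YW=0$, we have $UW=U_0W$. The matrix $W$ has orthonormal columns and depends only on $Y$. The columns of $UW$ are therefore independent $\mathcal N(0,P_1)$ vectors.

Stage 3 adds $G^\top(I-\Pi)G$ to their precision. Given $\Pi$ and the set of survivors, the survivors are thus independent centered Gaussians with precision $(P^{(k)})^{-1}+G^\top G$. This law does not depend on $\Pi$, which proves exactness.

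By Jensen's inequality, each column survives with probability at least
$$
\exp\Big(-\tfrac12\,\mathbb E\operatorname{tr}\big((I-\Pi)\Sigma\big)\Big).
$$
We bound the exponent by the argument of [19, Theorem 10.5]. If $j$ is at least the dimension of $\Sigma$, the exponent vanishes. Otherwise, work in an eigenbasis of $\Sigma$ and write the Stage 1 images as $\Sigma^{1/2}\Xi$, with $\Xi$ standard Gaussian. Let $\Xi_1$ be its first $j$ rows, $\Xi_2$ the remaining rows, and $\Sigma_2=\operatorname{diag}(\lambda_i:i>j)$.

The columns of $\Sigma^{1/2}\Xi\,[\Xi_1^\dagger,\ 0]$ lie in the range of $\Pi$. Comparing this matrix with $\Sigma^{1/2}$ gives
$$
\operatorname{tr}\big((I-\Pi)\Sigma\big)\le\operatorname{tr}\Sigma_2+\|\Sigma_2^{1/2}\Xi_2\Xi_1^\dagger\|_F^2.
$$
The inverse Wishart mean gives $\mathbb E\|\Xi_1^\dagger\|_F^2=j/(\kappa-j-1)=1$. The right side therefore has expectation $2\operatorname{tr}\Sigma_2$. Multiplying the survival probability by the number $N'-2\kappa$ of columns completes the proof. ∎

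### C.2 Proof of Theorem 3.3

Add an independent standard Gaussian vector to each output. The target covariance becomes $\tilde f=f+I$. The transition kernel now has a bounded density $\mathsf k(X,Y)$, continuous in $Y$ and positive whenever the update can succeed at $X$.

Put $\Theta=P^{-1}$. Given success, the output density is proportional to
$$
h(Y,\Theta)=\int\exp\big(-\tfrac12\operatorname{tr}\Theta XX^\top\big)\,\mathsf k(X,Y)\,dX.
$$
This function is positive, continuous in $Y$, and real-analytic in $\Theta\succ0$. On the given open set, exactness says that
$$
-2\log h(Y,\Theta)=a(\Theta)+\operatorname{tr}\big(Y^\top\varphi(\Theta)Y\big)\quad\text{for all }Y, \tag{8}
$$
where $\varphi(\Theta)=\tilde f(\Theta^{-1})^{-1}$.

By polarization, $a$ and the entries of $\varphi$ are fixed linear combinations of the left side of (8) at finitely many values of $Y$. These combinations define analytic extensions to all $\Theta\succ0$. For each $Y$, (8) persists by the identity theorem. Integrability of $h$ in $Y$ forces $\varphi\succ0$. The noisy outputs are therefore independent Gaussians at every $P$. Dividing characteristic functions shows that the original outputs are independent $\mathcal N(0,\varphi^{-1}-I)$ vectors. This proves part 1.

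Next, give $X$ the density proportional to the integrand of $h(Y,\Theta)$. Differentiating (8) in $\Theta$ shows that
$$
\mathbb E[XX^\top]=\nabla a(\Theta)+D\varphi(\Theta)^*(YY^\top).
$$
Differentiating again shows that the variance of $XX^\top$ is $O(1+\|Y\|_F^2)$.

Put $Y=\sqrt t\,Y_0$ and let $t\to\infty$. Then $XX^\top/t$ converges in mean square to $D\varphi(\Theta)^*(Y_0Y_0^\top)$. Every matrix $XX^\top/t$ is positive semidefinite of rank at most $N$, so the limit is too.

By the chain rule,
$$
Df(P)^*B=\Theta\,\big[D\varphi(\Theta)^*\big(\tilde f(P)B\tilde f(P)\big)\big]\,\Theta.
$$
Thus $Df(P)^*B$ is positive semidefinite of rank at most $N$ whenever $B\succeq0$ has rank at most $M$. This proves part 3.

Taking $B$ of rank one shows that $Df(P)$ maps positive semidefinite matrices to positive semidefinite matrices. Integration along the segment from $P$ to $P'$ gives part 2. ∎
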